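# A Cube-Root Law for Sampling Programs with a Fixed Budget of Black-Box Parity Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

PROGRAMSAMPLE draws programs from a description-length posterior with KL error $\varepsilon$, using $O(1/\varepsilon)$ expected solver calls per sample. We determine how far this accuracy can be improved when the number of calls is capped. Consider samplers that receive a factor-two model count for free and then make at most $T$ calls to an arbitrary black-box solver. Each call may use adaptively chosen parity constraints and at most $T$ blocking clauses. A sample must be returned with probability at least $1/2$. We prove that the least worst-case KL error of the returned sample is $2^{-T^{3+o(1)}}$. Thus $(\log(1/\varepsilon))^{1/3+o(1)}$ calls are necessary and sufficient in this model. The algorithm works at every tilt, and the lower bound already holds at tilt one.

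## 1 Introduction

Ellis, Solar-Lezama and Tenenbaum [1] turn a program synthesizer into a posterior sampler by adding random parity constraints. Their analysis separates a one-time calibration from the recurring cost of a sample, and measures the recurring cost in solver calls. It ends in an accuracy/runtime trade-off: the error is $O(2^{-\Delta})$ at an expected cost of $O(2^\Delta)$ calls [1, Propositions 3 and 5]. We ask for the best trade-off available to any sampler with the same tools and a hard limit on its calls.

### 1.1 Motivation and problem statement

Let $X\subseteq\mathbb F_2^n$ be the nonempty set of programs consistent with the data, and let $|x|\le n$ be the description length of $x$. The posterior is $p(x)\propto2^{-|x|}$ on $X$, and its *tilt* is $\max p/\min p$. Logarithms are in base two.

For a cut-off $d$, the embedding $E\subseteq\mathbb F_2^{n+d}$ of [1] consists of the pairs $(x,y)$ with $x\in X$ and $y_j=1$ for all $j\le\min(d,|x|)$. Draw a uniform member of $E$ and accept it with probability $A(x)=\min(1,2^{d-|x|})$. The accepted program has distribution $p$. If $d\ge\min_x|x|+\log|X|$, acceptance has probability at least $1/2$ [1, Proposition 1].

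A *calibration* supplies $\min_x|x|$, such a cut-off $d$, and a number $N$ with $N\le|E|\le2N$. We assume that it is correct and do not charge for it.

### 1.2 Sampling on a budget

A *flat* is the solution set of a system of parity constraints. A *solver call* names a flat in $\mathbb F_2^{n+d}$ and blocks at most $T$ points or programs. The solver returns an unblocked member of $E$ in the flat, or reports that there is none. It may choose any valid answer.

A *sampler with budget $T$* accesses $X$ only through the calibration and at most $T$ adaptive calls. Its other computation is unrestricted. It either outputs a member of $X$ or fails. It has *error at most $\varepsilon$* if, for every problem, calibration and solver:

- it succeeds with probability at least $1/2$, and
- its output distribution $\tilde p$, conditioned on success, satisfies $\mathrm{KL}(p\|\tilde p)\le\varepsilon$.

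Let $\varepsilon^*(T)$ be the infimum of these errors over samplers with budget $T$.

### 1.3 Contribution

**Theorem 1.** *In the model of Section 1.2, for all sufficiently large $T$,*
$$
(T/1500)^3\ \le\ \log\frac1{\varepsilon^*(T)}\ \le\ T^3\,2^{O(\sqrt{\log T})}.
$$
*The first inequality is achieved by a sampler that blocks at most two points per call. The second holds even for problems in which all programs have the same length $n=T^{1+o(1)}$.*

So the $O(1/\varepsilon)$ calls of PROGRAMSAMPLE can be replaced by $O(\log^{1/3}(1/\varepsilon))$, and no sampler in this model has a smaller exponent. Section 2 gives the algorithm and Section 3 the lower bound. All proofs are in the supplement.

## 2 The sampling algorithm

Put $K=\lceil\log N\rceil+2$, so that $\mu=|E|2^{-K}$ lies in $[1/8,1/2]$. Let $J$ be a power of two and put $L=3J+\log J$. We combine crude proposals with a very accurate one that rarely succeeds.

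**The crude proposals.** Fix $z\in E$ and draw a uniform binary matrix $h$ with $j$ rows. Let $S=\{z'\in E:h(z'+z)=0\}$, and write $\dim S$ for the dimension of the span of $S+z$. Define
$$
g_j(z)=\Pr[|S|=1]+\tfrac12\Pr[|S|=2],\qquad
\kappa_j(z)=\mathbb E\big[2^{2-\dim S}\,\mathbb 1[|S|\ge3]\big].
$$

**Proposition 1.** *The quantity $c_j=g_j(z)+\kappa_j(z)/4$ does not depend on $z$, and $c_j\ge1-|E|2^{-j-1}$. With at most three calls each, one can:*

1. *propose every $z\in E$ with probability exactly $2^{-j}g_j(z)$;*
2. *given $z$, flip a coin with success probability $c_j$;*
3. *given $z$, flip a coin with success probability $\kappa_j(z)$.*

The proposal falls short of uniformity by $\kappa_j/4$, and we can flip a coin for four times this shortfall. That gain pays for correcting the shortfall with a proposal that succeeds less often.

**The accurate proposal.** The probability that $z$ is the only survivor is a polynomial in $2^{-j}$. Extrapolating it to zero from $J+1$ values of $j$ leaves an error of at most $2^{-J^2}$. Further rejection steps raise this error to the power $J$.

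**Proposition 2.** *With at most $2J+1$ calls, one can propose every $z\in E$ with probability exactly $2^{-K-L-1}(1-\eta(z)^J)$, where $|\eta(z)|\le2^{-J^2}$.*

**The cascade.** Algorithm 1 uses the gain from Proposition 1 a total of $L$ times, which covers the factor $2^{-L}$ lost in Proposition 2.

> **Algorithm 1.** Repeat the following at most 50 times, and fail if no trial produces an output.
>
> 1. Draw $i\in\{0,\dots,L\}$, with probability $2^{-i-1}$ for $i<L$ and $2^{-L}$ for $i=L$.
> 2. If $i<L$, use the crude proposal with $j=K+i$. Otherwise use the accurate proposal. End the trial if nothing is proposed.
> 3. Given the proposal $z=(x,y)$, independently flip the coins $\kappa_{K+j}(z)$ for $0\le j<i$, the coins $c_{K+j}$ for $i<j<L$, and a coin $A(x)$.
> 4. If all coins succeed, output $x$ and stop.

**Proposition 3.** *Algorithm 1 has budget $750J$ and error at most $2^{-J^3}$.*

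Taking the largest power of two $J\le T/750$ gives the first inequality of Theorem 1.

## 3 The lower bound

An accurate sampler gives nearly equal probabilities to programs of equal length. Such relations are linear, so they persist under *signed* combinations of problems, with the error multiplied by the total absolute weight. We construct a signed combination that hides one program from the sampler while the others look normal. The main work is to keep its weight below $2^{T^{3+o(1)}}$.

Since $\varepsilon^*$ is nonincreasing, we may assume that $T$ is a large power of two. Set
$$
k=\lceil\sqrt{\log T}\rceil,\qquad D=4kT\log T,\qquad m=3\cdot2^kD,\qquad n=8m\log T.
$$
Then $n=T2^{O(k)}$, $T\le n\le T^2$ and $D\le n/8$.

**The regions a solver searches.** Give each nonempty flat of $\mathbb F_2^n$ fixed affine coordinates, and order it lexicographically in those coordinates. A *segment* is an initial part of a flat of dimension at most $D$, with at most $T$ points deleted. The initial part may be empty or the whole flat. Let $\mathcal M$ be the family of unions of $T$ segments.

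A segment is specified by at most $(n+1)(n+1+T)\le3n^2$ bits. Hence, with $s=3n^3$,
$$
|\mathcal M|\le2^s,\qquad |M|\le T2^D\quad\text{for all }M\in\mathcal M.
$$

**The closure.** Let $\phi(x)$ be the vector of values at $x$ of all multilinear monomials of degree at most $k$. The *rank* of a set $M$ is the $\mathbb F_2$-rank of $\phi(M)$. Its *closure* is
$$
\operatorname{cl}(M)=\{x:\phi(x)\in\operatorname{span}\phi(M)\}.
$$
A set is *closed* if it equals its closure. Intersections of closed sets are closed. Put $r_0=\sum_{i\le k}\binom Di$ and $v_0=2^{k+1}T$.

**Proposition 4.**

1. *Every flat of dimension at most $D$ has rank at most $r_0$, and $|\operatorname{cl}(M)|\le2^{n/4}$ for all $M\in\mathcal M$.*
2. *If $F$ is closed and a flat $V$ is not contained in $F$, then $|V\setminus F|\ge2^{-k}|V|$.*
3. *Each $M\in\mathcal M$ has a list of at most $(k+1)T$ "core" flats, each of size at least $v_0$ and with at most $T$ points outside $M$, such that every closed $F$ satisfies*
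$$
|M\setminus F|\le2v_0T+2\sum_{V\text{ core},\ V\not\subseteq F}|V|. \tag{1}
$$

**Learning the closure.** Write $e_B(M)=\mathbb 1[B\cap M=\varnothing]$. We want to approximate $\mathbb 1[x\notin\operatorname{cl}(M)]$ by a combination of the functions $e_B$. Any procedure that asks questions of the form "is $y\in M$?" expands into such a combination. In the expansion of a leaf, "no" answers are free and each "yes" answer doubles the weight. We therefore need a learner that hears few "yes" answers.

**Proposition 5.** *There is a randomized procedure that makes membership queries to an unknown $M\in\mathcal M$ and has the following properties. It always receives at most $H=2^{O(k)}n^3$ "yes" answers. It always outputs a superset of $M$. It outputs $\operatorname{cl}(M)$ with probability at least $1-2^{-n^2}$.*

**Respecting the calibration.** The sets $B$ will be added to a fixed set of consistent programs. They must be small for the calibration to remain valid.

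**Proposition 6.** *For every $B\subseteq\mathbb F_2^n$, the restriction of $e_B$ to $\mathcal M$ is a linear combination of functions $e_{B'}$ with $|B'|<2^{n/2}$. The absolute values of the coefficients sum to at most $2^{O(n^3)}$.*

Together, these two propositions give the signed combination.

**Proposition 7.** *For each $x\in\mathbb F_2^n$ there are real weights $\nu_x(B)$, supported on sets $B\ni x$ of size at most $2^{n/2}$, such that $\sum_B|\nu_x(B)|\le2^{2^{O(k)}n^3}$ and*
$$
\Big|\sum_B\nu_x(B)e_B(M)-\mathbb 1[x\notin\operatorname{cl}(M)]\Big|\le2^{-n^2}
\quad\text{for all }M\in\mathcal M. \tag{2}
$$

**Counting transcripts.** Under these weights, all but $r_0+1$ of the possible answers to each call cancel, up to the error in (2). Too few transcripts remain to give the hidden program its fair share.

**Proposition 8.** *Every sampler with budget $T$ that always succeeds with probability at least $1/2$ has KL error at least $2^{-2^{O(k)}n^3}$ for some solver and some correctly calibrated problem whose programs all have length $n$.*

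Since $n=T2^{O(k)}$, this gives the second inequality of Theorem 1.

## 4 Discussion

### 4.1 Related work

PROGRAMSAMPLE builds on the parity sampler of Gomes, Sabharwal and Selman [2] and the embedding of Ermon et al. [3]. Earlier generators use polynomially many oracle calls in $n$: Jerrum, Valiant and Vazirani [4] obtain almost-uniform samples, and Bellare, Goldreich and Petrank [5] obtain exact samples using hash functions of high independence.

The closest upper bound we know is due to Delannoy and Meel [6]. They use $O(1/\varepsilon+\log n\log(1/\varepsilon))$ solver calls, including calibration, for multiplicative error $\varepsilon$. The proof of Proposition 3 also gives a multiplicative guarantee, so it replaces the $1/\varepsilon$ term by $\log^{1/3}(1/\varepsilon)$. Chakraborty, Chakraborty, Kumar and Meel [7] prove that approximate counting needs $\tilde\Omega(\log n)$ solver calls. Their bound concerns the calibration, which we give away. We know of no published lower bound on how the remaining cost grows with accuracy.

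Several ingredients are classical. Proposition 2 uses Richardson extrapolation, Whitney's broken-circuit cancellation [8], and a reciprocal series in the style of Bernoulli factories [9]. Propositions 5 and 6 adapt the halving method of mistake-bound learning [10]. The closure is the finite-degree Zariski closure studied by Nie and Wang [11]. Signed measures are a standard form of dual witness in query complexity.

### 4.2 Limitations of the result

The lower bound needs a hard budget, and error is measured conditionally on success. We prove no lower bound for samplers whose cost is bounded only in expectation.

It is also a black-box bound over worst-case problems and solvers. It does not cover samplers that inspect the formula, add general nonlinear constraints, or rely on a favorable solver. Testing a guessed program against the data counts as a call.

The constants in Algorithm 1 are large, and we make no claim about its practical speed.

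### 4.3 Future work

A factor $2^{O(\sqrt{\log T})}$ separates the two sides of Theorem 1. It comes from the choice of $k$: a higher degree makes closures smaller but harder to learn. We do not know whether $\log(1/\varepsilon^*(T))=\Theta(T^3)$.

---

# Supplement

## S1 Proofs for the algorithm

**Proof of Proposition 1.** The dimension of $S$ is $0$ if $|S|=1$, is $1$ if $|S|=2$, and is at least $2$ otherwise. Hence $g_j(z)+\kappa_j(z)/4=\mathbb E[2^{-\dim S}]$.

Append a uniform row $\ell$ to $h$, giving $h'$. The row vanishes on $S+z$ with probability $2^{-\dim S}$. So $\mathbb E[2^{-\dim S}]$ is the probability that no $z'\in E$ satisfies
$$
h'(z'+z)=(0,\dots,0,1).
$$
One call tests this event, which gives the coin for $c_j$. A union bound gives $c_j\ge1-|E|2^{-j-1}$.

Multiplication by an invertible matrix preserves the law of $h'$. The probability of having no solution is therefore the same for every nonzero right-hand side. For the zero right-hand side it is $0$. Averaging over right-hand sides, $(1-2^{-j-1})c_j$ is the probability that $j+1$ uniform parity constraints leave no survivor in $E$. This does not depend on $z$.

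For the proposal, draw $j$ uniform parity constraints and enumerate up to three survivors. If there are one or two, choose uniformly among them. A given $z$ survives with probability $2^{-j}$, and conditionally on this the matrix is uniform. So $z$ is proposed with probability $2^{-j}g_j(z)$.

For the coin $\kappa_j(z)$, draw $h$ and ask for two distinct members $z_1,z_2$ of $S\setminus\{z\}$. Fail if they do not exist. Otherwise draw $\ell$ uniformly subject to $\ell(z_1+z)=\ell(z_2+z)=0$, and use one call to test whether $\ell$ vanishes on $S+z$. The two conditions are linearly independent. So the test succeeds with probability $2^{2-\dim S}$, whichever points the solver chose. ∎

**Proof of Proposition 2.** *Extrapolation.* Let $\rho_j(z)=\Pr[|S|=1]$. Inclusion–exclusion gives
$$
\rho_j(z)=\sum_{Y\subseteq(E+z)\setminus\{0\}}(-1)^{|Y|}\,2^{-j\dim\operatorname{span}Y}=\sum_{r\ge0}w_r2^{-jr},
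$$
where $w_0=1$ and the $w_r$ do not depend on $j$.

Order the vectors and group the sets $Y$ by their greedy basis $I$. A group consists of $I$ together with an arbitrary subset of those other vectors that are spanned by earlier members of $I$. Its signs sum to $0$ or $\pm1$. Hence $|w_r|\le|E|^r/r!$.

Define
$$
a(\xi)=\prod_{i=1}^J\frac{1-8^{-i}\xi}{1-8^{-i}}=\sum_{u=0}^Ja_u\xi^u,
\qquad
\eta(z)=1-\sum_{u=0}^Ja_u\,\rho_{K+3J-3u}(z).
$$
We have $\sum_ua_u=1$ and $a_0\ge1$. Since $\prod_i(1-8^{-i})\ge6/7$, we also have $\sum_u|a_u|\le(7/6)^2$. Thus $\sum_{u\ge1}|a_u|<1$.

Now $a(8^r)=0$ for $1\le r\le J$, and $|a(8^r)|\le\frac76\,8^{rJ-J(J+1)/2}$ for $r>J$. Therefore
$$
|\eta(z)|=\Big|\sum_{r>J}w_r2^{-(K+3J)r}a(8^r)\Big|
\le\tfrac76\,8^{-J(J+1)/2}\sum_{r>J}\frac{\mu^r}{r!}\le2^{-J^2}.
$$

*An estimator.* Given $z$, draw $h$ with $K+3J$ rows. If $|S|>1$, set $\hat\eta=1$. Otherwise choose $u\ge1$ with probability $|a_u|$, or choose nothing with the remaining probability. Set $\hat\eta=\operatorname{sign}(a_u)$ if some $u$ was chosen and deleting the last $3u$ rows of $h$ admits another survivor. Set $\hat\eta=0$ in all other cases.

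This takes at most two calls, and $|\hat\eta|\le1$. Its mean is
$$
1-\rho_{K+3J}+\sum_{u\ge1}a_u\big(\rho_{K+3J}-\rho_{K+3J-3u}\big)=\eta(z).
$$

*The proposal.* Draw $K+3J$ uniform parity constraints. Use two calls to check that there is a unique survivor $z$, and stop otherwise. Compute $\hat\eta$ from the same matrix with one more call, and keep $z$ with probability $(1-\hat\eta)/2$. Since $1-\hat\eta=0$ whenever $|S|>1$, each $z$ is kept with probability $2^{-K-3J-1}(1-\eta(z))$.

For each $0\le i<\log J$, multiply $2^i$ fresh copies of $\hat\eta$ and keep $z$ with probability $(1+\text{product})/2$. These steps use at most $2(J-1)$ calls. The overall probability is
$$
2^{-K-3J-1}(1-\eta)\prod_{i<\log J}\frac{1+\eta^{2^i}}2=2^{-K-L-1}(1-\eta^J).\qquad∎
$$

**Proof of Proposition 3.** A trial makes at most $2J+1+3L\le15J$ calls. Put $C=\prod_{j<L}c_{K+j}$. By Proposition 1, $C$ is independent of $z$ and $C\ge1-\mu\ge1/2$. Substituting $c=g+\kappa/4$ one factor at a time gives
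$$
C=\sum_{i<L}4^{-i}\Big(\prod_{j<i}\kappa_{K+j}\Big)\,g_{K+i}\prod_{i<j<L}c_{K+j}
\;+\;4^{-L}\prod_{j<L}\kappa_{K+j}.
$$

Consider the probability that a trial proposes $z$ and passes every coin except possibly $A(x)$. Branch $i<L$ contributes $2^{-K-1}$ times the $i$th summand. Branch $L$ contributes $2^{-K-1}(1-\eta^J)$ times the last term. Since $L\ge3$, the total lies within a factor $1\pm\delta$ of $2^{-K-1}C$, where $\delta=2^{-J^3}/32$.

The number of copies of $x$ in $E$, multiplied by $A(x)$, is $2^{d-|x|}$. A trial therefore outputs $x$ with probability within a factor $1\pm\delta$ of $2^{-K-1}C\,2^{d-|x|}$. Hence
$$
\mathrm{KL}(p\|\tilde p)\le\max_x\Big|\log\frac{p(x)}{\tilde p(x)}\Big|\le\log\frac{1+\delta}{1-\delta}\le2^{-J^3}.
$$

A trial succeeds with probability at least $\frac\mu2\cdot C(1-\delta)\cdot\frac12\ge\frac1{70}$. Its output law does not depend on the solver. Fifty trials thus succeed with probability above $1/2$ and have the same conditional output law. ∎

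## S2 Proofs for the lower bound

We use two standard facts.

- **Sauer's lemma [12].** A subset of $\mathbb F_2^n$ with more than $\sum_{i<m}\binom ni$ points realizes all $2^m$ patterns on some $m$ coordinates.
- **Reed–Muller distance [13].** A nonzero function of degree at most $k$ on a binary cube is nonzero on at least a $2^{-k}$ fraction of it.

**Proof of Proposition 4.** (1) Restriction to a flat does not increase degree. This gives the rank bound, and shows that $\operatorname{cl}(M)$ has rank at most $Tr_0$. If $|\operatorname{cl}(M)|>n^m$, then by Sauer's lemma its rank is at least
$$
\binom mk\ge\Big(\frac mD\Big)^k\binom Dk\ge3^kT\binom Dk>T(k+1)\binom Dk\ge Tr_0,
$$
a contradiction. Finally, $n^m\le T^{2m}=2^{n/4}$.

(2) Some polynomial of degree at most $k$ vanishes on $F$ but not on all of $V$. Apply the Reed–Muller bound to its restriction to $V$.

(3) Consider one segment of $M$. Let $I$ be its initial part before deletions, written in the coordinates of its flat. If $I$ is the whole flat, put $V_1=I$. Otherwise $I=\{y:y<a\}$ for some string $a$. Let $V_j$ consist of the strings that agree with $a$ before its $j$th one and have a zero in that position. These flats partition $I$. Their sizes are strictly decreasing powers of two, and every point of $V_j$ has Hamming weight at least $j-1$.

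Changing ones to zeros keeps a point in $I$. A polynomial of degree at most $k$ sums to zero over the subcube below any string of weight greater than $k$. By induction on weight, $I$ lies in the closure of its points of weight at most $k$. Thus $I\subseteq\operatorname{cl}(\bigcup_{j\le k+1}V_j)$.

Declare $V_j$ to be core if $j\le k+1$ and $|V_j|\ge v_0$. Suppose $I\not\subseteq F$. The first $V_j\not\subseteq F$ then has $j\le k+1$, and $|I\setminus F|\le2|V_j|$. This flat is either core or smaller than $v_0$. Summing over the $T$ segments gives (1). ∎

**Proof of Proposition 5.** A *brick* is a flat $V$ with at most $2^{-k-1}|V|$ points deleted. Put
$$
P=2^{k+4}(k+2)T,\qquad t=\lceil2^{k+2}\ln(2(s+P+1))\rceil.
$$
Throughout, $\mathcal C$ denotes the members of $\mathcal M$ that agree with all answers so far. It always contains $M$ and is never reset.

The procedure makes $n^2$ *runs*. Each starts with $F=\varnothing$ and repeats these steps.

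1. While some point lies in at least one but at most half of the members of $\mathcal C$, query it. Then let $W=\bigcup\mathcal C$.
2. Choose a brick $G\subseteq W$ maximizing $|G\setminus F|$. End the run if there is none with $|G\setminus F|\ge T$.
3. Test $G$ by querying $t$ independent uniform points of $G\setminus F$. If all lie in $M$, the test *passes*, and $F$ is replaced by $\operatorname{cl}(F\cup G)$.
4. If this run has had more than $P$ passes, set $F=\mathbb F_2^n$ and end the run.

Let $F^*$ be the intersection of the final sets $F$. Query every point outside $F^*$, and output $\operatorname{cl}(F^*\cup M)$, which is now known. The output always contains $M$.

*Every run captures the core.* Suppose a core flat $V$ is not contained in $F$. Since $|V|\ge v_0$, the set $V\cap M$ is a brick, and it lies in $W$. Proposition 4(2) gives
$$
|(V\cap M)\setminus F|\ge2^{-k}|V|-T\ge2^{-k-1}|V|\ge T. \tag{3}
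$$
So the run cannot end in step 2 at this stage. Consequently the closed set $F^*$ contains every core flat, and (1) gives $|M\setminus F^*|\le2v_0T$.

*Counting "yes" answers.* A "yes" in step 1 at least halves $\mathcal C$. So does a failed test, because every point of $W$ lies in more than half of $\mathcal C$ when the test begins. There are at most $s$ such events over all runs. In particular, the procedure terminates. The total number of "yes" answers is at most
$$
st+n^2(P+1)t+2v_0T=2^{O(k)}n^3,
$$
where we used $T\le n$ and $\log n\le2k^2$.

*Correctness.* Call a test *misleading* if it passes although more than a $2^{-k-2}$ fraction of $G\setminus F$ lies outside $M$. A run has at most $s+P+1$ tests. Whatever happened earlier, it contains a misleading test with probability at most
$$
(s+P+1)\exp(-t2^{-k-2})\le1/2.
$$
So, except with probability $2^{-n^2}$, some run has no misleading test. Consider such a run.

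Each pass preserves $F\subseteq\operatorname{cl}(M)$. Indeed, the flat $V$ underlying $G$ satisfies
$$
|V\setminus\operatorname{cl}(M)|\le(2^{-k-1}+2^{-k-2})|V|<2^{-k}|V|,
$$
so $V\subseteq\operatorname{cl}(M)$ by Proposition 4(2).

It remains to show that step 4 is never triggered. Let $v$ be the size of the largest core flat not contained in $F$, or $v_0$ if there is none. It is a power of two and never increases. By (3) and the stopping rule, $|G\setminus F|\ge2^{-k-1}v$. A pass therefore removes at least $2^{-k-2}v$ points from $M\setminus F$. By (1), the number of passes is at most
$$
\sum_{v=v_0,2v_0,4v_0,\dots}\frac{2^{k+2}}v\Big(2v_0T+2\sum_{V\text{ core},\ |V|\le v}|V|\Big)
\le2^{k+2}\big(4T+4(k+1)T\big)=P.
$$
Hence $F^*\subseteq\operatorname{cl}(M)$, and the output equals $\operatorname{cl}(M)$. ∎

**Proof of Proposition 6.** Say that a set $I$ *predicts* a point $y$ if more than a $2^{-n/4}$ fraction of the members of $\mathcal M$ containing $I$ also contain $y$. If no member contains $I$, it predicts nothing. Members have size at most $T2^D$, so $I$ predicts at most $2^{n/4}T2^D$ points.

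Fix an order on $\mathbb F_2^n$. Scan a set $Y\subseteq B$ in this order, and record a point exactly when the points already recorded do not predict it. Call the result the *record* of $Y$.

For a possible record $I$, let $B_I$ consist of the points $y\in B\setminus I$ that are predicted by the part of $I$ preceding $y$. The sets with record $I$ are exactly the sets $I\cup Y'$ with $Y'\subseteq B_I$. Grouping inclusion–exclusion by records gives
$$
e_B(M)=\sum_{Y\subseteq B}(-1)^{|Y|}\mathbb 1[Y\subseteq M]
=\sum_I(-1)^{|I|}\,\mathbb 1[I\subseteq M]\,e_{B_I}(M).
$$

Each recorded point divides the number of members containing the record by at least $2^{n/4}$. So only records with $|I|\le4s/n=12n^2$ contribute on $\mathcal M$. There are at most $(2^n+1)^{12n^2}$ of these. For each one, expand
$$
\mathbb 1[I\subseteq M]\,e_{B_I}(M)=\sum_{I'\subseteq I}(-1)^{|I'|}e_{B_I\cup I'}(M). \tag{4}
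$$
In total there are $2^{O(n^3)}$ terms, each with coefficient $\pm1$. Since $D\le n/8$, every set that appears has size at most $12n^2+(12n^2+1)T2^{3n/8}<2^{n/2}$. ∎

**Proof of Proposition 7.** Fix the coins of the procedure in Proposition 5. It becomes a decision tree, and members of $\mathcal M$ reach at most $2^s$ of its leaves. Reaching such a leaf means containing at most $H$ specified points and avoiding a specified set. As in (4), the indicator of the leaf is a signed sum of at most $2^H$ functions $e_B$.

Sum over those leaves whose output omits $x$, and average over the coins. On $\mathcal M$, this represents $\Pr[x\notin\text{output}]$ with total absolute weight at most $2^{s+H}$. By Proposition 5, this probability is within $2^{-n^2}$ of $\mathbb 1[x\notin\operatorname{cl}(M)]$.

Apply Proposition 6 to every term, at a further cost of a factor $2^{O(n^3)}$ in weight. Finally, add $x$ to every set. This multiplies the represented function by $\mathbb 1[x\notin M]$. That changes nothing, because the output always contains $M$. ∎

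**Proof of Proposition 8.** *The problems.* There is a set $R\subseteq\mathbb F_2^n$ that meets every flat of dimension $D+1$ in more than $T$ points and satisfies
$$
2^{n-D}\le|R|\le16n^22^{n-D}.
$$
To obtain it, include each point independently with probability $8n^22^{-D}$. By a Chernoff bound, a given flat of dimension $D+1$ receives at most $8n^2$ points with probability at most $e^{-2n^2}$. There are at most $2^{n(n+1)}$ flats. Markov's inequality gives the upper bound on $|R|$ with probability at least $1/2$. The lower bound follows by partitioning the space into flats of dimension $D+1$.

Consider the problems $X=R\cup B$ with $|B|\le2^{n/2}$, in which every program has length $n$. Since $|B|\le|R|$, they share the valid calibration $d=2n$, $N=2^n|R|$.

Here $E$ is the product of $X$ with a fixed subcube. So the set $q$ of strings $x$ permitted by a call is a flat $Q\subseteq\mathbb F_2^n$ with at most $T$ points deleted. Our solver answers as follows.

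- If $q\cap R\ne\varnothing$, it returns the first point of $q\cap R$ in the order on $Q$.
- Otherwise it returns the first point of $q\cap B$, or "none" if that set is empty.

It completes its answer with the first permitted auxiliary string. In the second case, the choice of $R$ forces $Q$ to be empty or of dimension at most $D$.

Let $\pi_x(B)$ be the probability that the sampler outputs $x$, and let $\pi_R(B)=\sum_{x\in R}\pi_x(B)$. By hypothesis, $\pi_R(\varnothing)\ge1/2$.

*Expanding transcripts.* Fix the sampler's coins. A *transcript* gives the prescribed answer to each call in the first case, and either "none" or a point of $q$ to each call in the second. If the answers are inconsistent with every problem above, let the sampler fail. There are at most $(2^D+1)^T$ transcripts.

In the second case, the answer "none" has indicator $e_B(q)$. The answer $a$ has indicator
$$
e_B(q_{<a})-e_B(q_{\le a}),
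$$
where the subscripts select initial parts of $q$. All these sets are segments. Multiplying over the calls, the indicator of a transcript $\tau$ is a sum of at most $2^T$ terms $\pm e_B(M)$ with $M\in\mathcal M$. One of these sets, $M_\tau$, contains all the others.

Let $\omega_x(\tau)$ be the result of replacing each $e_B(M)$ by $\mathbb 1[x\notin\operatorname{cl}(M)]$. Let $\omega(\tau)$ be the result of replacing each by $1$. Thus $\omega(\tau)$ is the indicator of $\tau$ when $B=\varnothing$.

By (2), $\omega_x(\tau)$ approximates the $\nu_x$-weighted sum of the indicators of $\tau$. The error, summed over all $x$ and $\tau$, is at most
$$
2^n(2^D+1)^T2^T2^{-n^2}\le1.
$$

*Cancellation.* Call $a\in q$ a *pivot* if $a\notin\operatorname{cl}(q_{<a})$. The pivots have linearly independent images under $\phi$, so a call in the second case has at most $r_0$ of them.

Suppose such a call returns a non-pivot in $\tau$. Then the terms of $\tau$ pair off with opposite signs and equal closures. Hence $\omega(\tau)=0$ and $\omega_x(\tau)=0$ for every $x$. At most $(r_0+1)^T$ transcripts remain, and this collection does not depend on $x$. Put
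$$
\Lambda=(2r_0+2)^T\le2^{T(2+2k\log T)}\le2^{3D/4}.
$$

Each transcript outputs at most one program, and $|\omega_x(\tau)|\le2^T$. Averaging over the sampler's coins, we obtain
$$
\sum_x\sum_B\nu_x(B)\,\pi_x(B)\le\Lambda+1. \tag{5}
$$

On the other hand, $\omega_x(\tau)=\omega(\tau)$ unless $x\in\operatorname{cl}(M_\tau)$. By Proposition 4(1), this happens for at most $2^{n/4}$ values of $x$, and the difference is then at most $2^T$. Summing over transcripts with output in $R$ and averaging over coins gives
$$
\sum_x\sum_B\nu_x(B)\,\pi_R(B)\ge2^n\pi_R(\varnothing)-\Lambda2^{n/4}-1\ge2^{n-2}. \tag{6}
$$

*Extracting a hard problem.* For large $T$, (5) and (6) give
$$
\sum_x\sum_B\nu_x(B)\Big(\frac{\pi_R(B)}{|R|}-\pi_x(B)\Big)\ge\frac{2^D}{64n^2}-2^{3D/4}-1\ge1.
$$
So there are $x$ and $B\ni x$ with $|B|\le2^{n/2}$ and
$$
\Big|\frac{\pi_R(B)}{|R|}-\pi_x(B)\Big|\ \ge\ \delta:=\Big(\sum_{x'}\sum_{B'}|\nu_{x'}(B')|\Big)^{-1}\ \ge\ 2^{-2^{O(k)}n^3}.
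$$

Two programs of $X=R\cup B$ therefore have output probabilities differing by at least $\delta$. Conditioning on success does not decrease this difference. The posterior is uniform on $X$, so $\|p-\tilde p\|_1\ge\delta$. Pinsker's inequality gives $\mathrm{KL}(p\|\tilde p)\ge\delta^2/2$, as required. ∎
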